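# The Price of Strict Chance Constraints in Covering Problems with Correlated Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In a chance-constrained covering problem, a random subset of $n$ elements demands service, and a solution must serve all of it with probability at least $\rho$. Goyal and Ravi showed that meeting $\rho$ strictly is easy for independent demands, and as hard as dense $k$-subgraph for demands that arrive in pairs. We show that the range between these cases is governed by one number. The *isolation constant* $\gamma$ of a distribution measures how often a failure is due to a single uncovered demand.

For any distribution given by a scenario list or by an exact oracle for cumulative probabilities, we obtain one-stage approximation ratios $O(\log n+1/\gamma)$ for set cover, $1/\gamma+O(1/\sqrt\gamma)$ for vertex cover and $O(1/\gamma)$ for Steiner tree, without violating the constraint. Conversely, take any distribution $P$ and consider mixtures of disjoint copies of $P$. On this class the set cover bound is tight up to a constant under the Exponential Time Hypothesis (ETH), when $1/\gamma$ and the size of $P$ are at most a small power of $n$. The vertex cover bound has the right leading constant under the Small Set Expansion Hypothesis. For two-stage set cover with explicit scenarios and uniform inflation, a second parameter $\kappa$ places the best ratio between $\kappa^{\Omega(1)}$ and $O(\kappa\log n)$, in the same sense.

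For demands that are threshold exceedances of a Gaussian vector whose correlation matrix has least eigenvalue $\lambda$, and for $\rho\ge1/2$, we prove that $1/\gamma$ and $\kappa$ are $O(\sqrt{\log n/\lambda})$. The resulting exponent of $\lambda$ is optimal under ETH. When only samples are available, both set cover algorithms remain strictly feasible with high probability. They then pay for one additional element, and take time polynomial also in $1/(1-\rho)$ and in $1/\gamma$ or $\kappa$.

## 1 Introduction

A planner facing uncertain demand seldom wants to pay for every conceivable outcome. A chance constraint asks only that the plan succeed with a given probability $\rho$. If the failure probability $\delta=1-\rho$ may be exceeded by a factor $1+\epsilon$, then LP rounding handles any distribution and loses an additional factor $O(1/\epsilon)$ in cost. If the constraint is strict, the distribution matters.

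Goyal and Ravi [9] identified the two extremes. One-stage problems with independent demands, or with one demand per scenario, reduce to weighted partial covering. Problems with two demands per scenario are as hard as dense $k$-subgraph. Most models of correlated demand lie in between, and this raises our question: *for which distributions can a chance constraint be met strictly, and at what price?*

Let $A$ be the random set of demands and let $F(E)=\Pr[A\subseteq E]$. Theorem 4.3 of [9] proposes an answer. It asserts that whenever $F$ is computable and strictly monotone, the greedy algorithm has ratio $O(\log(\rho/p_{\max}))$, where $p_{\max}$ is the largest probability of an available set. This is not correct as stated.

To see this, take elements $u,v,d_1,\dots,d_N$ with singleton sets of unit cost. Give each scenario $\{d_i\}$ probability $1/(2N)$, give $\{u\}$ and $\{v\}$ probability $1/(4N)$ each, and give $\{u,v\}$ the rest. For $\rho=1/2$ the optimum buys $u$ and $v$. The greedy algorithm buys all the $d_i$, so its ratio is $N/2$ rather than $O(\log N)$.

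In this example, almost every failure repaired by the optimum involves two uncovered demands, so no single purchase reveals its value. We show that this is the only obstacle.

### 1.1 Previous Work

Strict guarantees for independent demands were given by Goyal and Ravi [9] and by Agrawal, Saberi and Ye [1]. For general distributions, the algorithms of [9, Appendix A], Swamy [18], and Xie and Ahmed [19] are bicriteria. Swamy's results include two-stage problems with black-box distributions, and he shows that some violation is unavoidable in that generality. We use the relaxations and threshold rounding of these papers as a first step. We know of no earlier strict guarantee for these discrete problems under general Gaussian dependence.

Our isolation constant is the submodularity ratio of Das and Kempe [6], applied to $F$. Iyer and Bilmes [13] use the related notion of curvature for covering problems. The usual greedy analysis with such a parameter shrinks the deficit geometrically, and so pays $1/\gamma$ *times* a logarithm. We obtain an additive term by treating the deeply and shallowly covered elements of an LP solution separately, as Inamdar and Varadarajan [12] do for partial covering.

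Our lower bounds use label cover in the manner of Feige [7], together with the expander composition known as fortification [15, 4]. Barman, Fawzi and Fermé [3] prove a result of similar form, giving a threshold for each concave coverage function. The stopping argument in Section 4 goes back to Hoffmann-Jørgensen [10].

### 1.2 Our Contributions

Let $P$ be the distribution of $A\subseteq U$, where $|U|=n\ge2$.

**Definition 1.1** The *isolation constant* $\gamma_r(P)$ is the largest $\gamma\le1$ such that, for all $E\subseteq E'\subseteq U$ with $F(E)\ge1-r$,
$$\Pr[A\subseteq E',\ |A\setminus E|=1]\ \ge\ \gamma\,\Pr[A\subseteq E',\ A\not\subseteq E].$$

With a second stage, the scenarios that a solution serves form a more general down-closed family. For a nonempty down-closed family $\mathcal A$, let $\mathcal A^K$ consist of the unions of $K$ members. Let $\mathcal A^K_+$ consist of these unions with at most one arbitrary element added. Both families are down-closed.

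**Definition 1.2** $\kappa_r(P)$ is the least integer $K\ge1$, or $\infty$ if there is none, such that for all $E'\subseteq U$ and all nonempty down-closed $\mathcal A\subseteq2^{E'}$ with $\Pr[A\in\mathcal A]\ge1-r$,
$$\Pr[A\subseteq E',\ A\in\mathcal A^K_+\setminus\mathcal A]\ \ge\ \tfrac1K\Pr[A\subseteq E',\ A\notin\mathcal A].$$

The inequality then holds for every larger $K$ too. Taking $\mathcal A=2^E$ shows that $1/\gamma_r\le\kappa_r$. We write $\gamma(P)$ and $\kappa(P)$ for $r=1$. The algorithms need only $r=3\delta/2$.

A *$P$-mixture* is obtained by taking disjoint copies of the ground set, choosing one copy according to an arbitrary distribution, and drawing a scenario from $P$ in that copy. Summing the defining inequalities over the copies shows that every $P$-mixture has $\gamma_r\ge\gamma(P)$ and $\kappa_r\le\kappa(P)$.

1. For one-stage set cover and vertex cover, strictness costs only an additive $O(1/\gamma)$ beyond a constant multiple of the usual rounding factor (Theorem 3.1). Steiner tree has ratio $O(1/\gamma)$ (Theorem 3.3). These results hold for scenario lists and for exact oracles for $F$.

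2. Every distribution with poor isolation generates hard instances, namely its mixtures (Theorems 2.1 and 2.3).

3. For two-stage set cover with uniform inflation, $\kappa$ determines the ratio on $P$-mixtures up to a polynomial and a factor $\log n$ (Theorems 2.1 and 3.4).

| Problem | Ratio | Hardness on $P$-mixtures |
|---|---|---|
| One-stage set cover | $O(\log n+1/\gamma)$ | $\Omega(\log n+1/\gamma)$, under ETH |
| One-stage vertex cover | $1/\gamma+O(1/\sqrt\gamma)$ | $1/\gamma-\epsilon$, under SSEH |
| One-stage Steiner tree | $O(1/\gamma)$ | $1/\gamma-\epsilon$, under SSEH |
| Two-stage set cover | $O(\kappa\log n)$ | $\kappa^{\Omega(1)}$, under ETH |

Table 1: Results for explicit scenarios. The ETH bounds apply when the parameter and the size of $P$ are at most a small power of $n$. The bounds under the Small Set Expansion Hypothesis (SSEH) apply to each fixed $P$.

4. Both set cover algorithms can work from samples and remain strictly feasible with high probability, at the additive cost of covering one element (Theorem 4.2). We bound the parameters for Gaussian demands and for bounded interactions when $\rho\ge1/2$, and we bound $\gamma$ for pairwise negatively correlated demands when $\rho\ge3/4$.

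**Outline.** Section 2 contains the lower bounds. Section 3 gives the algorithms for scenario lists. Section 4 treats oracles, samples and specific models of dependence. Appendix A proves a lemma on label cover.

## 2 Hardness of Approximation

**Problem Definition** We are given sets with costs $c_S\ge0$ whose union is $U$, a distribution $P$, and a reliability $\rho=1-\delta$. The *one-stage* problem asks for a cheapest collection $X$ of sets that covers $A$ with probability at least $\rho$.

The *two-stage* problem also has an inflation factor $\sigma\ge1$. We choose $X$ and a budget $T$ to minimize $c(X)+T$. With probability at least $\rho$, the elements of $A$ missed by $X$ must be coverable within budget $T$ at prices $\sigma c_S$.

We write $|P|$ for the encoding length of an explicitly listed distribution.

**Theorem 2.1** *There are a constant $C$ and a reduction with the following properties. The input is a 3-CNF formula with $N$ clauses, an integer $L\ge2$, and a distribution $P$ as in one of the two cases below. In time $\mathrm{poly}(N)\,2^{\mathrm{poly}(L,|P|)}$ the reduction outputs a number $k$ and a set cover instance. The instance has $\mathrm{poly}(N,L,|P|)$ elements, its distribution is a $P$-mixture, and $\rho\ge1/2$.*

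1. *If $\gamma(P)\le1/(8L)$, the instance has one stage. Its optimum is at most $k$ if the formula is satisfiable, and exceeds $Lk$ otherwise.*
2. *If $\kappa(P)>L^C$, the instance has two stages. Its optimum is at most $2k$ if the formula is satisfiable, and exceeds $Lk$ otherwise.*

For a small constant $c>0$ and $L,|P|\le N^c$, the reduction takes time $2^{O(\sqrt N)}$. A polynomial-time algorithm with ratio $L$ in case 1, or $L/2$ in case 2, would then refute ETH [11]. This applies to a fixed $P$ and to any efficiently constructible sequence of distributions. The instances may have far more sets than elements, but our upper bounds on the ratio do not depend on the number of sets.

The term $\Omega(\log n)$ in Table 1 comes from ordinary set cover [7]. That problem is the case $\rho=1$, provided $P$ has a nonempty scenario.

A *block system* is a list of blocks, each with $M$ positions, together with a family of *labels*. Each label *marks* some positions in some blocks. The following lemma is proved in Appendix A.

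**Lemma 2.2** *Given a 3-CNF formula with $N$ clauses and integers $L,M\ge2$, one can build a block system with $M$ positions per block, and integers $k$ and $Q$, in time $\mathrm{poly}(N)\,2^{\mathrm{poly}(L,M)}$. The number of blocks and $k$ are at most $\mathrm{poly}(N,L,M)$, and $Q\le\mathrm{poly}(L,M)$. Moreover:*

- *If the formula is satisfiable, some $k$ labels mark all positions in at least a $1/Q$ fraction of the blocks.*
- *Otherwise, any collection of at most $Lk$ labels marks each fixed position in at most a $2L/Q$ fraction of the blocks. It marks two or more positions in at most a $1/(4Q)$ fraction.*

**Proof of Theorem 2.1:** Apply the lemma with $M=8L$.

*A witness.* In case 1, take $E\subseteq E'$ attaining $\gamma(P)$ and let $\mathcal A=2^E$. In case 2, let $K=4\max\{L,Q\}$, which is at most $L^C$ for a suitable $C$, and take $E'$ and $\mathcal A$ violating Definition 1.2 for $K$. Here we may replace $\mathcal A$ by the down-closure of $\emptyset$ and the scenarios it contains, so exhaustive search finds a witness within the time bound. In both cases put
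$$a=\Pr[A\in\mathcal A],\qquad g=\Pr[A\subseteq E',\ A\notin\mathcal A]>0.$$
Call a scenario counted by $g$ *near* if it lies in $\mathcal A^{4L}_+$, and *far* otherwise. Near scenarios have total probability at most $g/(8L)$ in case 1, and at most $g/(4Q)$ in case 2.

*A coloring.* We claim that $E'$ has a partition $C_1,\dots,C_M$ with
$$\sum_{j}\Pr[A\text{ is far},\ A\setminus C_j\in\mathcal A^L]\le g/M.\tag{1}$$
Color the elements independently and uniformly, and fix a far scenario $A$. Let $B_1$ be a minimal subset of $A$ outside $\mathcal A^{2L}$. Then $B_1\in\mathcal A^{2L}_+$. Since $A$ is far, $B_2=A\setminus B_1$ also lies outside $\mathcal A^{2L}$.

For each $i$, at most one color $j$ has $B_i\setminus C_j\in\mathcal A^L$, because two such sets would have union $B_i$. By symmetry, a given color has this property with probability at most $1/M$. The events for $i=1,2$ are independent, so $A\setminus C_j\in\mathcal A^L$ has probability at most $1/M^2$. Averaging proves (1), and exhaustive search finds the partition.

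*The instance.* Take one copy of the ground set per block, with equal probabilities. Each label becomes a set of cost 1 that contains the copy of $C_j$ in every block where it marks position $j$. Each element also gets a singleton set of cost $Lk+1$.

- In case 1, add a free set containing all copies of $E$.
- In case 2, first repeat every block $16QL^2k$ times. Make every copy of every member of $\mathcal A$ a set of cost $1/(2L)$, and put $\sigma=2Lk$.

Let $\rho=a+g/Q$.

If the formula is satisfiable, buy the $k$ labels of the lemma, together with the free set in case 1 or the budget $T=k$ in case 2. Every copy succeeds with probability at least $a$, and fully marked copies succeed with probability $a+g$. So the solution is feasible.

Now suppose the formula is unsatisfiable, and consider a solution of value at most $Lk$. It buys at most $Lk$ labels and cannot cover any element outside the copies of $E'$. In case 2, its second stage can afford at most $L$ members of $\mathcal A$ and nothing else. Its first stage buys members of $\mathcal A$ in at most $2L^2k$ copies, which is at most a $1/(8Q)$ fraction.

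We bound the success probability in excess of $a$. The copies just mentioned and the copies with two or more marks contribute at most $3g/(8Q)$. In any other copy, success requires $A\in\mathcal A^L$ if there is no mark, and $A\setminus C_j\in\mathcal A^L$ if position $j$ is marked. By (1), far scenarios in these copies contribute at most $(2L/Q)(g/M)=g/(4Q)$.

Near scenarios also contribute at most $g/(4Q)$. In case 2 this bounds their total probability. In case 1, a near scenario is served only if the color of its one element outside $E$ is marked, which gives $(2L/Q)\cdot g/(8L)$. The excess is therefore at most $7g/(8Q)$, and the solution is infeasible.

Finally, give probability $1/2$ to one more copy, covered by a free set, and replace $\rho$ by $(1+\rho)/2$. ∎

For a sharp constant we use SSEH in the following equivalent form [17] (see also [14, Conjecture 8]). For all $\eta>0$ and $R\ge1$ there is $\mu>0$ such that two cases are NP-hard to distinguish in a regular weighted graph:

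- For some vertex set of density $\mu$, a random step from the set leaves it with probability at most $\eta$.
- For every set of density in $[\mu/R,R\mu]$, this probability is at least $1-\eta$.

**Theorem 2.3** *Assume SSEH. Fix a distribution $P$ with rational probabilities and a number $1\le L<1/\gamma(P)$. One-stage set cover on $P$-mixtures is NP-hard to approximate within $L$, even when each element lies in one set. The same hardness holds for vertex cover and rooted Steiner tree.*

**Proof:** Let $E\subseteq E'$ attain $\gamma=\gamma(P)$. Write $E'\setminus E=\{1,\dots,M\}$ and $g=F(E')-F(E)>0$. Fix a small $\epsilon>0$, and let $\eta=\epsilon^2$ and $R=2L/\epsilon$.

Choose a copy by drawing a uniform vertex $u$ and independent random neighbors $v_1,\dots,v_M$ of $u$. Each vertex is a set of cost 1, and element $j$ of the copy belongs to the set $v_j$. All copies of $E$ form one free set. The remaining elements form one prohibitively expensive set. Let $\rho=F(E)+\mu(1-M\eta)g$.

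In the first case, the nonexpanding set contains all of $v_1,\dots,v_M$ with probability at least $\mu(1-M\eta)$. It is therefore feasible.

In the second case, let $S$ have density at most $L\mu$, and let $p(u)$ be the probability that a step from $u$ lands in $S$. The set $S\cup\{u:p(u)>\epsilon\}$ has density at most $R\mu$. Enlarge it to density $\mu$ if it is smaller. Its expansion gives
$$\mathbb E\,p(u)^2\le\epsilon L\mu+\eta R\mu=3\epsilon L\mu.$$
Copies with exactly one $v_j\in S$ add at most $L\mu\gamma g$ to the success probability $F(E)$. Copies with two or more add at most $3\epsilon L\mu M^2g$. Since $L\gamma<1$, the set $S$ is infeasible when $\epsilon$ is small.

For vertex cover, represent each set by a star whose edges are its elements and whose leaves are prohibitively expensive. For Steiner tree, join each set to the root by an edge of its cost, and to its elements by edges of cost zero. ∎

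## 3 Explicit Scenario Models

Let $\alpha\ge1$ be such that a fractional cover of any subset of $U$ can be rounded in polynomial time, losing a factor $\alpha$. We may take $\alpha=1+\ln n$ in general and $\alpha=2$ for vertex cover. For a vector $x$ indexed by sets, write $x(e)=\sum_{S\ni e}x_S$.

### 3.1 One-stage Set Cover and Vertex Cover

**Theorem 3.1** *Given $0<\gamma\le\gamma_{3\delta/2}(P)$, one-stage set cover has a polynomial-time algorithm that satisfies the chance constraint strictly and has ratio at most*
$$1/\gamma+3\sqrt{\alpha/\gamma}+3\alpha+1=O(\alpha+1/\gamma).$$

For $y\in[0,1]^U$, let $Y_\tau=\{e:y_e\ge\tau\}$. The Lovász extension of $F$ is
$$\hat F(y)=\int_0^1F(Y_\tau)\,d\tau=\mathbb E\big[\min_{e\in A}y_e\big],$$
where an empty minimum is 1. It is concave and piecewise linear.

**Algorithm** Fix $0<\theta\le1/3$.

1. Guess the largest cost $c_0$ of a set in an optimal solution (zero if it is empty), and discard costlier sets. Minimize $c\cdot x$ subject to $x\ge0$, $y\in[0,1]^U$, $y_e\le x(e)$ and $\hat F(y)\ge\rho$. Let $t=\max\{c\cdot x,c_0\}$, so that $t\le\mathsf{OPT}$.
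2. Round $x/\theta$ to cover $Y_\theta$. Let $E_0$ be the set of covered elements, and put $E\leftarrow E_0$.
3. While $F(E)<\rho$, let $w_e=\Pr[A\setminus E=\{e\}]$. Buy a set $S$ with $w(S)>0$ that minimizes $c_S/w(S)$, and add its elements to $E$.

Let $R=\rho-F(E_0)$, and assume $R>0$, since otherwise Step 3 does nothing. The point of the next lemma is that progress stays proportional to the *initial* deficit $R$, however small the current deficit becomes.

**Lemma 3.2** *In every iteration of Step 3, $\ w\cdot y\ge\gamma(1-\theta)R$.*

**Proof:** For $\tau\ge\theta$ we have $Y_\tau\subseteq E_0$, so $\rho\le\int_0^\theta F(Y_\tau)\,d\tau+(1-\theta)F(E_0)$. This implies
$$1-F(E_0)\le\frac{\delta}{1-\theta}\le\frac{3\delta}2,\qquad\int_0^\theta\big(F(Y_\tau)-\rho\big)\,d\tau\ge(1-\theta)R.\tag{2}$$
By the first inequality, Definition 1.1 applies to $E$ and $E'=E\cup Y_\tau$. It gives
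$$w(Y_\tau)\ge\gamma\big(F(E\cup Y_\tau)-F(E)\big)\ge\gamma\big(F(Y_\tau)-\rho\big).$$
Since $w\cdot y\ge\int_0^\theta w(Y_\tau)\,d\tau$, the second inequality in (2) finishes the proof. ∎

**Proof of Theorem 3.1:** We have $\sum_Sx_Sw(S)\ge w\cdot y$ and $c\cdot x\le t$. Hence the set chosen in Step 3 exists and satisfies
$$c_S\le\frac{t\,w(S)}{\gamma(1-\theta)R}.$$
The events $A\setminus E=\{e\}$ are disjoint, so buying $S$ raises $F$ by at least $w(S)$. All purchases before the last raise $F$ by less than $R$ in total, and the last costs at most $t$. Including Step 2, the cost is at most
$$\Big(\frac\alpha\theta+\frac1{\gamma(1-\theta)}+1\Big)t.$$
Take $\theta=\min\{1/3,\sqrt{\alpha\gamma}\}$ and use $1/(1-\theta)\le1+3\theta/2$. ∎

### 3.2 One-stage Steiner Tree

**Problem Definition** The elements are the vertices of an undirected graph with edge costs and a root. We seek a cheapest rooted tree that contains $A$ with probability at least $\rho$.

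**Theorem 3.3** *One-stage Steiner tree has a strict $(8+24/\gamma)$-approximation, where $\gamma=\gamma_{3\delta/2}(P)>0$.*

**Proof:** Guess the largest distance $d_0$ from the root to a vertex of the optimal tree. Set $y_v$ and $w_v$ to zero for all farther vertices. In the LP, require $x$-capacity at least $y_v$ across every cut separating $v$ from the root. Let $t=\max\{c\cdot x,d_0\}$. If $t=0$, the support of $y$ can be connected for free and is feasible. Otherwise take $\theta=1/3$. The cut relaxation can be rounded within a factor 2 [8], so Step 2 costs at most $6t$. Lemma 3.2 is unchanged.

For any penalties $\pi\ge0$, the prize-collecting algorithm of Goemans and Williamson [8, 5] returns a rooted tree $H$ with
$$c(H)+2\pi(U\setminus H)\le2\Big(c\cdot x+\sum_v\pi_v(1-y_v)\Big).$$
With $\pi=2tw/(w\cdot y)$, this gives $w(H)\ge(w\cdot y)(c(H)+2t)/(4t)$.

Cut an Euler tour of $H$ into at most $2c(H)/t+1$ walks of length at most $t$ that together visit all its vertices. One of them has weight at least $w\cdot y/8$. It contains a vertex within distance $t$ of the root, so we can buy it and connect it for at most $2t$. By Lemma 3.2, this raises $F$ by at least $\gamma R/12$. Thus at most $12/\gamma+1$ such purchases are needed. ∎

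### 3.3 Two-stage Set Cover

**Theorem 3.4** *Given an integer $K\ge\kappa_{3\delta/2}(P)$, two-stage set cover has a strict $11\alpha K$-approximation with a polynomial-time recourse rule.*

**Proof:** Let $(X^*,T^*)$ be optimal. Guess $T\in[T^*,2T^*]$ from a geometric sequence together with zero, and guess the largest cost $c_0$ in $X^*$.

Call a set *affordable* if $\sigma c_S\le T$. Call an element *small* if an affordable set contains it, and *large* otherwise. Let $f(B)$ be the least second-stage price of a fractional cover of $B$ by affordable sets. Then $f$ is monotone and subadditive. It is at most $T$ on a small element, and infinite on any set containing a large element.

Minimize $c\cdot x$ subject to
$$x(e)+u_A(e)\ge z_A\quad(e\in A),\qquad\sigma\,c\cdot u_A\le Tz_A,\qquad\mathbb E\,z_A\ge\rho.$$
Here $z_A\in[0,1]$, the vector $x\ge0$ uses only sets of cost at most $c_0$, and each $u_A\ge0$ uses only affordable sets. Then $t=\max\{c\cdot x,c_0\}\le c(X^*)$.

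Let $\theta=1/(4K)$. Cover $\{e:x(e)\ge\theta/2\}$ at cost at most $8\alpha Kt$, and let $E_0$ be the covered set. Define
$$G(E)=\Pr[f(A\setminus E)\le2T],\qquad G^+(E)=\Pr[f(A\setminus E)\le(2K+1)T],$$
and let $R=\rho-G(E_0)$. If $z_A\ge\theta$, then $u_A(e)\ge z_A/2$ on $A\setminus E_0$, and so $f(A\setminus E_0)\le2T$. As in (2), it follows that
$$1-G(E_0)\le\frac\delta{1-\theta},\qquad\int_0^\theta\big(\Pr[z_A\ge\tau]-\rho\big)\,d\tau\ge(1-\theta)R.\tag{3}$$

Starting from $E=E_0$, run the greedy step of Section 3.1 on sets of cost at most $c_0$, for as long as $G^+(E)<\rho$. For large $e\notin E$ use the weight
$$w_e=\Pr\big[e\in A,\ f(A\setminus(E\cup\{e\}))\le(2K+1)T\big],$$
and let $w_e=0$ otherwise. In this event, $e$ is the only large element of $A\setminus E$. So the events are disjoint failures, and buying $S$ raises $G^+$ by at least $w(S)$.

For $Y\subseteq U$, let $E'$ consist of $E$, $Y$ and all small elements. Apply Definition 1.2 to $\mathcal A=\{B:f(B\setminus E)\le2T\}$, as (3) permits. Consider a scenario in $\mathcal A^K_+\setminus\mathcal A$ that lies inside $E'$. If its extra element is large and outside $E$, the scenario is counted by $w(Y)$. Otherwise, by subadditivity, it is counted by $G^+(E)-G(E)$. Hence
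$$G^+(E)-G(E)+w(Y)\ \ge\ \tfrac1K\big(\Pr[A\subseteq E']-G(E)\big).\tag{4}$$

Take $Y=\{e:x(e)\ge\tau\}$. Since $u_A$ does not cover large elements, $z_A\ge\tau$ implies $A\subseteq E'$. While the loop runs, $G^+(E)-G(E)\le R$ and $G(E)\le\rho$. Integrating (4) over $\tau\in(0,\theta)$ and using (3) gives
$$\sum_ew_e\,x(e)\ \ge\ \frac{(1-\theta)R}K-\theta R\ \ge\ \frac R{2K}.\tag{5}$$

As in Theorem 3.1, the loop costs at most $(2K+1)t$. In the second stage we round an optimal fractional cover of $A\setminus E$. With probability at least $\rho$ this costs at most $\alpha(2K+1)T\le6\alpha KT^*$. The first stage costs at most $11\alpha K\,c(X^*)$. ∎

Our two-stage bounds agree only up to a polynomial in $\kappa$. We leave the exact dependence open.

## 4 Implicit Scenario Models

### 4.1 General Distribution Model

The following corollary replaces Theorem 4.3 of [9]. It does not need strict monotonicity.

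**Corollary 4.1** *Theorems 3.1 and 3.3 hold when $P$ is given by an oracle that returns $F(E)$ exactly, as a rational of polynomial length.*

**Proof:** We have $w_e=F(E\cup\{e\})-F(E)$. Sorting $y$ and making $n+1$ queries yields the value of $\hat F$ and a supporting affine function at $y$. The ellipsoid method therefore solves the LP. ∎

With samples alone, no multiplicative guarantee is compatible with strictness. An element of probability $\delta$ need not be covered, whereas one of slightly larger probability must be. We show that paying for one element overcomes this. Let $c_{\max}=\max_e\min_{S\ni e}c_S$.

**Theorem 4.2** *Let $0<\delta\le1/2$, and suppose that we can sample from $P$. Suppose we are given an integer $K\ge1/\gamma_{3\delta/2}(P)$ for one-stage set cover, or $K\ge\kappa_{3\delta/2}(P)$ for two-stage set cover. In time polynomial in the input size, $K$ and $1/\delta$, we can find a solution that, with probability at least $1-2^{-n}$, satisfies the chance constraint strictly and costs at most*
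$$O(\alpha+K)\,\mathsf{OPT}+c_{\max}\quad\text{(one stage)},\qquad O(\alpha K)\,\mathsf{OPT}+c_{\max}\quad\text{(two stages)}.$$

**Proof:** In the one-stage case, take $\theta=1/4$ and $G=G^+=F$, and regard all elements as large. Then (4) holds in both cases. Let $\eta=\delta/(14K^2n)$.

Each of $G(E)$, $G^+(E)$, $w_e$, the left side of (4), and the parenthesis on its right is the probability of a single event. There are $2^{O(n)}$ such events for each guess of $T$. Include also the success event of an optimal solution. By Hoeffding's inequality, polynomially many samples estimate all these probabilities within $\eta$, with probability at least $1-2^{-n}$. Assume that they do.

Run the algorithm on the empirical distribution with reliability $\rho-\eta$, for which the optimal solution is feasible. Stop the loop once the empirical $G^+(E)$ reaches $\rho-4K\eta$. Then cover the element of largest empirical weight by its cheapest set.

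By (2) or (3), the true distribution satisfies
$$1-G(E_0)\le\frac{\delta+\eta}{1-\theta}+\eta\le\frac{3\delta}2.\tag{6}$$
So (4) holds for $P$, and it holds empirically up to an additive $2\eta$. If the loop runs at all, the empirical deficit $R$ is at least $3K\eta$. The bounds in Lemma 3.2 and (5) then lose at most $2\theta\eta\le R/(6K)$, and remain at least $R/(3K)$. The loop therefore costs at most $(3K+1)t$, which proves the cost bounds.

When the loop ends, the true value of $G^+(E)$ is at least $\rho-5K\eta$. Suppose it is below $\rho$. In the two-stage case, (6) gives
$$G^+(E)-G(E)\le\rho-G(E_0)\le\frac{\delta}{3K}+\frac{7\eta}3\le\frac\delta{2K}.$$
In the one-stage case this difference is zero. Now (4) with $Y=U$ gives $w(U)\ge\delta/(2K)$. The final element thus has true weight at least $\delta/(2Kn)-2\eta\ge5K\eta$, and covering it restores feasibility.

The feasibility argument applies to every guess whose LP is feasible, so we may return the cheapest result. ∎

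For unit costs and $\mathsf{OPT}>0$, the additive term is absorbed by the ratio.

### 4.2 Gaussian Demands

**Problem Definition** Let $\xi$ be a centered Gaussian vector with unit variances and covariance $\Sigma\succeq\lambda I$, where $\lambda>0$. Given arbitrary thresholds $b_e$, let $A=\{e:\xi_e>b_e\}$. This allows any number of common factors, with loadings of either sign, provided each demand has independent noise of variance at least $\lambda$.

**Theorem 4.3** *For Gaussian demands, $1/\gamma_{3/4}\le\kappa_{3/4}=O(\sqrt{\log n/\lambda})$.*

We start with the independent case.

**Lemma 4.4** *Suppose that demands are independent, $\mathcal A$ is nonempty and down-closed, and $a=\Pr[A\in\mathcal A]$. Then $\Pr[A\in\mathcal A^2_+\setminus\mathcal A]\ge a(1-a)$.*

**Proof:** Reveal the elements in order, and stop when the revealed demands first form a set outside $\mathcal A$. We stop with probability $1-a$, and the revealed set is then a member of $\mathcal A$ plus one element. Given the past, the remaining demands form a member of $\mathcal A$ with probability at least $a$. ∎

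Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use the isoperimetric inequality of Bakry and Ledoux [2]. Suppose a probability measure $\mu$ has a log-concave density with respect to the standard Gaussian measure. Then the Euclidean $\eta$-neighborhood $H_\eta$ of any Borel set $H$ satisfies
$$\mu(H_\eta)\ge\Phi\big(\Phi^{-1}(\mu(H))+\eta\big).\tag{7}$$

**Proof of Theorem 4.3:** Let $u_0=\sqrt{2\ln n}$ and $s=1/(4(u_0+2))$. We first show that, for every real $u$,
$$\Phi(u+s)\le\max\big\{1/(2n),\ 1-(1-\Phi(u))^2\big\}.\tag{8}$$
If $u+s\le-u_0$, the first bound holds. Otherwise let $\psi=-\ln(1-\Phi)$. For $v\ge0$ we have the standard estimates $\phi(v)/(1-\Phi(v))\le1+v$ and $1-\Phi(v)\le e^{-v^2/2}/2$. They give
$$\frac{\psi'(v)}{\psi(v)}\le\frac{2\phi(v)}{\Phi(v)}\le2(1+|v|)\quad(v\le0),\qquad\frac{\psi'(v)}{\psi(v)}\le\frac{1+v}{\ln2+v^2/2}\le2\quad(v\ge0).$$
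So $\psi'/\psi\le2(u_0+2)$ on $[u,u+s]$. Hence $\psi(u+s)\le2\psi(u)$, which is the second bound.

Fix $E'$ and $\mathcal A$ as in Definition 1.2, with $\Pr[A\in\mathcal A]\ge1/4$. Write $\xi=B\zeta+\sqrt\lambda\,\nu$, where $\zeta$ and $\nu$ are independent standard Gaussian vectors and the rows of $B$ have norm at most 1. Given $\zeta$, the demands are independent, with probabilities $\Phi(u_e(\zeta))$, where $u_e(\zeta)=((B\zeta)_e-b_e)/\sqrt\lambda$.

Condition on $A\subseteq E'$ for the rest of the proof. The law $\mu$ of $\zeta$ now has density proportional to $\prod_{e\notin E'}\Phi(-u_e(\zeta))$ with respect to the Gaussian measure. This density is log-concave. Given $\zeta$, the demands in $E'$ are still independent, with the same probabilities. Put
$$a(\zeta)=\Pr[A\in\mathcal A\mid\zeta],\qquad m(\zeta)=\Pr[A\in\mathcal A^2_+\setminus\mathcal A\mid\zeta],\qquad H=\{\zeta:a(\zeta)\ge1/8\}.$$
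Since $\mathbb E_\mu a\ge1/4$, we have $\mu(H)\ge1/7$. On $H$, Lemma 4.4 gives $m\ge(1-a)/8$.

Let $\eta=s\sqrt\lambda$, and let $\zeta\notin H$ be within distance $\eta$ of some $\zeta'\in H$. Then $u_e(\zeta)\le u_e(\zeta')+s$ for all $e$. By (8), the demands at $\zeta$ can be coupled to lie inside the union of three independent sets. Two are drawn at $\zeta'$, and the third contains each element independently with probability $1/(2n)$.

With probability at least $1/128$, the first two sets are in $\mathcal A$ and the third is empty. Together with Lemma 4.4 and $a(\zeta)<1/8$, this shows that
$$m\ge\max\{1/128-a,\ a(1-a)\}\ge1/300\quad\text{on }H_\eta\setminus H.$$

The hazard rate $\phi/(1-\Phi)$ is increasing, and it exceeds $1/4$ at $\Phi^{-1}(1/7)$. So (7) gives
$$\mu(H_\eta\setminus H)\ge(1-e^{-\eta/4})(1-\mu(H))\ge\tfrac\eta5(1-\mu(H)).$$
Combining the two regions,
$$\mathbb E_\mu m\ \ge\ \tfrac18\,\mathbb E_\mu[(1-a)\mathbf 1_H]+\tfrac\eta{1500}(1-\mu(H))\ \ge\ \tfrac\eta{1500}\,\mathbb E_\mu[1-a].$$
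Thus $K=\lceil1500/\eta\rceil$ satisfies Definition 1.2. ∎

**Corollary 4.5** *For Gaussian demands and $1/2\le\rho<1$, Theorem 4.2 applies with $K=O(\sqrt{\log n/\lambda})$. In particular, if $\lambda\ge1/\log n$, it gives with high probability a strictly feasible one-stage set cover of cost $O(\log n)\,\mathsf{OPT}+c_{\max}$.*

The power of $\lambda$ cannot be improved.

**Theorem 4.6** *Assume ETH. There is $c>0$ such that, in the range $\lambda\ge n^{-c}$, one-stage set cover with Gaussian demands has no polynomial-time strict approximation within $c/\sqrt{\lambda\log n}$. This holds even for unit costs and $\rho\ge1/2$.*

**Proof:** Apply Lemma 2.2 with $M=2$, and repeat the blocks until there are at least $8QLk$. Each position is an element. The sets are the labels and all singletons, each of cost 1. Different blocks are independent, and the two coordinates of a block have correlation $1-\lambda$. All thresholds equal $b=\lceil\sqrt{2\ln(2n)}\rceil$, so that $F(\emptyset)\ge3/4$.

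Within a block, let $g$ be the probability of at least one demand, and let $w=\Pr[\xi_1>b\ge\xi_2]$. In polar coordinates for the underlying standard Gaussian, the latter event requires radius greater than $b$. Given the radius, it requires an angle in an arc of length at most $\arccos(1-\lambda)$. Hence
$$w=O(\sqrt\lambda)\,e^{-b^2/2}=O(\sqrt{\lambda\log n})\,g.$$
Choose $\lambda=\Theta(1/(L^2\log n))$ so that $w\le g/(32L)$.

The function $\ln F$ is a sum over blocks. Covering one element of a block raises it by at most $2w$. Covering both raises it by $g'=-\ln(1-g)\ge g$. If the formula is satisfiable, $k$ sets gain at least $g'/Q$ per block on average. Otherwise, $Lk$ sets gain at most
$$\frac{4L}Q\cdot2w+\frac{g'}{4Q}+\frac{g'}{8Q}\le\frac{5g'}{8Q},$$
where the third term accounts for blocks in which a singleton is bought. Choose a rational $\rho$ between the two resulting values of $F$. This gives a gap of $L$, and we conclude as after Theorem 2.1. ∎

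### 4.3 Bounded Interactions and Negative Correlation

Say that $P$ has *interaction at most $\Lambda$* if it has full support and, for each $e$, the odds of $e\in A$ given $A\setminus\{e\}$ vary by a factor of at most $\Lambda$. For example, the Markov random field
$$P(A)\propto\exp\Big(\sum_{e\in A}h_e+\sum_{\{e,e'\}\subseteq A}J_{ee'}\Big)$$
has interaction at most $\exp(\max_e\sum_{e'}|J_{ee'}|)$.

**Theorem 4.7** *If $P$ has interaction at most $\Lambda$, where $\Lambda$ is an integer, then $\kappa_{3/4}(P)\le16\Lambda+1$.*

**Proof:** Let $q_e$ be the least conditional probability of $e\in A$. Given any information about the other elements, this probability lies in $[q_e,\,1-(1-q_e)^\Lambda]$, by Bernoulli's inequality. Fix $E'$ and $\mathcal A$ with $\Pr[A\in\mathcal A]\ge1/4$, and let $E=\{e:\{e\}\in\mathcal A\}$. We treat two kinds of failure separately.

Scenarios inside $E'$ but not inside $E$ have probability at most $\Lambda\,q(E'\setminus E)$. Among them are the distinct sets $B\cup\{e\}$ with $B\in\mathcal A$ and $e\in E'\setminus E$. These lie in $\mathcal A^1_+$. Since $P(B\cup\{e\})\ge q_eP(B)$, their total probability is at least $q(E'\setminus E)/4$.

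For the other failures, condition on $A\subseteq E$ and stop as in Lemma 4.4. The unrevealed demands are stochastically dominated by the union of $\Lambda$ independent copies of a set $B$ that contains each $e\in E$ independently with probability $q_e$. The set $B$ is dominated by the unconditioned $A$, so $\Pr[B\in\mathcal A]\ge1/4$.

Reveal $B$ in order, and close the current piece whenever it leaves $\mathcal A$. Each piece lies in $\mathcal A^2$, and is the last with conditional probability at least $1/4$. So $B$ is a union of at most 8 members of $\mathcal A$ in expectation. By Markov's inequality, the unrevealed demands lie in $\mathcal A^{16\Lambda}$ with probability at least $1/2$. Thus at least half the probability of these failures lies in $\mathcal A^{16\Lambda+1}_+$. ∎

**Theorem 4.8** *Let $p_e=\Pr[e\in A]$, and suppose that $\Pr[e,e'\in A]\le p_ep_{e'}$ for all $e\ne e'$. Then $\gamma_r(P)\ge(1-2r)/(1-r)$ for $r<1/2$. In particular, $\gamma_{3\delta/2}(P)\ge2/5$ when $\rho\ge3/4$.*

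**Proof:** Let $F(E)\ge1-r$ and $m=p(U\setminus E)$. The second moment inequality gives $r\ge\Pr[A\not\subseteq E]\ge m/(1+m)$, so $m\le r/(1-r)$. For $e\notin E$, a union bound gives $\Pr[A\setminus E=\{e\}]\ge p_e(1-m)$. Sum this over $e\in E'\setminus E$ and use $F(E')-F(E)\le p(E'\setminus E)$. ∎

## A Proof of Lemma 2.2

A label cover instance is a bipartite multigraph with edge set $\mathcal E$. Each edge $e$ carries a possibly partial map $\pi_e$ from left values to right values. An assignment satisfies $e$ if $\pi_e$ maps the value of its left end to the value of its right end.

We use the theorem of Moshkovitz and Raz [16]. For any $s>0$, possibly depending on $N$, a formula with $N$ clauses reduces in time $\mathrm{poly}(N)\,2^{\mathrm{poly}(1/s)}$ to an instance with $\mathrm{poly}(N,1/s)$ edges, $2^{\mathrm{poly}(1/s)}$ left values and $Q\le\mathrm{poly}(1/s)$ right values. If the formula is satisfiable, all edges can be satisfied. Otherwise at most an $s$ fraction can be.

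Set
$$\epsilon=\frac1{8M^2},\qquad J=\frac{4L^2}\epsilon,\qquad J'=\frac{8LJ}\epsilon,\qquad\nu^2=\frac\epsilon{4L},\qquad s=\frac\epsilon{4JJ'^2}.$$

**Labels and queries.** Take a $D$-regular multigraph on the vertex set $\mathcal E$ whose random walk matrix $W$ has all nontrivial eigenvalues in $[-\nu,\nu]$. A power of a constant-degree expander gives $D=\mathrm{poly}(1/\nu)$. A *label* is a pair $(v,\psi)$, where $v\in\mathcal E$ and $\psi$ is a $D$-tuple of left values. The entry $\psi_i$ is a proposed value for the left end of the $i$-th neighbor of $v$. Let $k=|\mathcal E|$.

A random *query* $\omega=(v,i,e)$ is drawn as follows. Choose $v$ and $i$ uniformly, and let $e_0$ be the $i$-th neighbor of $v$. Choose $e$ uniformly among the edges with the same left end as $e_0$. Then $e$ is uniform in $\mathcal E$. The query *belongs to* the right end $b$ of $e$, and a label $(v,\psi)$ *answers* it with $\pi_e(\psi_i)$ if this is defined.

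**Blocks.** Every query has probability at least $1/(Dk^2)$. Let $q$ be the least prime that is at least $\max\{M,Dk^2\}$. For each $b$, fix a map $h_b$ from $\mathbb F_q$ to the queries belonging to $b$, under which $\omega$ has at most $\lceil q\Pr[\omega\mid b]\rceil\le2q\Pr[\omega\mid b]$ preimages.

A block consists of an edge with right end $b$, a pair $(x,y)\in\mathbb F_q^2$ and a right value $\tau$. Its position $j$ is marked by the labels that answer $h_b(x+jy)$ with $\tau$.

If the formula is satisfiable, take the $k$ labels given by a satisfying assignment. They mark all positions of a block whenever $\tau$ is the value of $b$. This is a $1/Q$ fraction of the blocks.

**Soundness.** Suppose that the formula is unsatisfiable and at most $Lk$ labels are chosen. Let $Z(\omega)$ be the set of their answers to $\omega$. Draw $b$ as the right end of a uniform edge, and draw queries $\omega,\omega'$ independently given $b$. Let $v,v'$ be their first coordinates, and let $X,X'$ be the numbers of chosen labels at $v,v'$. Then $\mathbb EX=\mathbb EX'\le L$.

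The points $x+jy$ are uniform and pairwise independent. Hence one fixed position is marked in at most a $2L/Q$ fraction of the blocks. Two fixed positions are both marked in at most a $4I/Q$ fraction, where $I=\mathbb E|Z(\omega)\cap Z(\omega')|$. There are fewer than $M^2/2$ pairs of positions, so it suffices to show $I\le\epsilon$. We have
$$I\le\mathbb E\big[(\min\{X,X'\}-J)_+\big]+J\Pr[Z(\omega)\cap Z(\omega')\ne\emptyset].\tag{9}$$

Let $S\subseteq\mathcal E$ have density $\mu$. Since $\Pr[v\in S\mid b]=\mathbb E[(W\mathbf 1_S)(e_0)\mid b]$, Jensen's inequality gives
$$\Pr[v,v'\in S]\le\mathbb E(W\mathbf 1_S)^2\le\mu^2+\nu^2\mu.$$
Write $\mu_\ell=\Pr[X>\ell]$. The first term of (9) is then at most
$$\sum_{\ell\ge J}\mu_\ell(\mu_\ell+\nu^2)\le L(L/J+\nu^2)=\epsilon/2.$$

For the second term we define a random assignment, making all choices independently. For a left vertex, draw $(v,i)$ conditioned on that vertex being the left end of $e_0$, pick a uniform chosen label $(v,\psi)$, and assign $\psi_i$. For a right vertex $b$, draw a query conditioned on $b$, pick a uniform chosen label at its first coordinate, and assign its answer. Use arbitrary values where these rules are undefined.

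The expected fraction of satisfied edges is at least
$$\Pr[Z(\omega)\cap Z(\omega')\ne\emptyset,\ X\le J',\ X'\le J']\,/\,J'^2,$$
and it is at most $s$. By Markov's inequality, the second term of (9) is therefore at most $J(2L/J'+J'^2s)=\epsilon/2$. Thus $I\le\epsilon$. The size and time bounds follow because $D$ and $1/s$ are polynomial in $L$ and $M$. ∎
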